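# Sample Complexity Lower Bounds for Matrix Confidence Sequences from Online Learning of Quantum States, with Optimal Priors for Exponential Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Tseng (2026) construct confidence sequences for the mean of a random $d\times d$ density matrix from the regret bound of Exponential Weights. They leave open the convergence rate, optimality, and the benefit of sharper regret bounds. We answer these questions for relative accuracy $\varepsilon$ in operator norm, where the optimal sample complexity is $\Theta(d\log d/\varepsilon^2)$. First, their construction needs $\widetilde\Theta(d^3/\varepsilon^2)$ observations, and no valid deterministic threshold improves this by more than a logarithmic factor. Second, running Exponential Weights exactly is polynomially suboptimal for every prior. We determine the sample complexity of the best prior up to constants. It is
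$$\min\Big\{\frac{d^{3/2}}{\varepsilon^2},\ \frac{d^2}{\varepsilon}+\frac{d^{4/3}}{\varepsilon^2}\Big\}$$
on i.i.d. data, and $d^2/\varepsilon+d^{3/2}/\varepsilon^2$ if the guarantee must hold on every data sequence. For diagonal matrices, by contrast, a simple prior is optimal.

## 1 Introduction

Let $\mathcal D_d$ be the set of $d\times d$ density matrices, that is, positive semidefinite matrices of trace one. We observe $\xi_1,\xi_2,\ldots\in\mathcal D_d$ with an unknown common conditional mean $\Sigma$. The main example is covariance estimation, where $\xi_t=v_tv_t^*$ for unit vectors $v_t$. A *$(1-\alpha)$-confidence sequence* consists of sets $\mathcal C_t$, computed from $\xi_1,\ldots,\xi_t$, that all contain $\Sigma$ with probability at least $1-\alpha$.

Li and Tseng (2026) obtain such sets from online learning of quantum states with logarithmic loss (OLQS). This extends the portfolio constructions of Orabona and Jun (2024) and Ryu and Wornell (2024). Fix an invertible candidate $\mu\in\mathcal D_d$, write $\langle A,B\rangle=\operatorname{tr}(AB)$, and call a matrix $X\ge0$ with $\langle X,\mu\rangle=1$ a *bet*. After the substitution $X=\mu^{-1/2}\rho\mu^{-1/2}$, their game starts from wealth $W_0(\mu)=1$ and proceeds in each round as follows:

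- the learner chooses a bet $X_t$;
- the observation $\xi_t$ is revealed;
- the wealth becomes $W_t(\mu)=W_{t-1}(\mu)\langle X_t,\xi_t\rangle$.

By Ville's inequality, every algorithm yields a confidence sequence $\mathcal C_t=\{\mu:W_t(\mu)<1/\alpha\}$. *Exponential Weights* with prior $\pi$ and learning rate one plays the posterior mean, so its wealth is
$$W_t(\mu)=\int\prod_{s\le t}\langle X,\xi_s\rangle\,d\pi(X).\tag{1}$$
To avoid this integral, Li and Tseng use a *threshold construction*
$$\mathcal C_t=\{\mu:\log W_t^\star(\mu)<b_t\},\qquad W_t^\star(\mu)=\max_X\prod_{s\le t}\langle X,\xi_s\rangle.\tag{2}$$
Their regret bound for the uniform prior justifies $b_t=\log\binom{t+d^2-1}{d^2-1}+\log(1/\alpha)$.

They show that this regret has the right polynomial dependence on $d$. Senge (2026) has since reported the regret lower bound $\frac{d^2-1}{2}\log t-O_d(1)$. Neither result determines how accurate the confidence sets can be. A valid threshold need not come from a regret bound, and the wealth (1) can be far larger than its regret bound guarantees. This leads to the following question:

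> Can a better threshold in (2), or a better prior in (1), match the confidence sequences obtained from matrix concentration inequalities?

We measure accuracy in operator norm, as those inequalities do. Say that $\mu$ is *excluded by time $n$* if $\mu\notin\mathcal C_t$ for some $t\le n$. Write $\hat\mu_t=(\xi_1+\cdots+\xi_t)/t$.

**Definition 1.1.** The *i.i.d. sample complexity* of a confidence sequence at accuracy $\varepsilon$ is the least $n$ with the following property. For every invertible $\mu$ and all i.i.d. observations whose mean satisfies $\|\Sigma-\mu\|\ge\varepsilon\|\mu\|$, the candidate $\mu$ is excluded by time $n$ with probability at least $2/3$.

The *pathwise sample complexity* is the least $n$ such that, for every $t\ge n$ and every data sequence, each invertible $\mu$ with $\|\hat\mu_t-\mu\|\ge\varepsilon\|\mu\|$ is excluded by time $t$.

**Theorem 1.2.** *There are absolute constants $d_0$ and $\varepsilon_0>0$ such that, for $d\ge d_0$, $0<\varepsilon\le\varepsilon_0$ and $0<\alpha\le1/10$, the best sample complexity in each class of $(1-\alpha)$-confidence sequences is as in Table 1. Priors and thresholds may depend on $\mu,d,\varepsilon,\alpha$, but not on the data. The implied constants depend only on $\alpha$.*

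| Class | I.i.d. | Pathwise |
|---|---|---|
| Construction (2), any valid thresholds | $\widetilde\Theta(d^3/\varepsilon^2)$ | $\widetilde\Theta(d^3/\varepsilon^2)$ |
| Exponential Weights, any prior | $\Theta\big(\min\{d^{3/2}/\varepsilon^2,\ d^2/\varepsilon+d^{4/3}/\varepsilon^2\}\big)$ | $\Theta\big(d^2/\varepsilon+d^{3/2}/\varepsilon^2\big)$ |
| Any OLQS algorithm | $\Theta(d\log d/\varepsilon^2)$ | $\Theta(d\log d/\varepsilon^2)$ |

*Table 1. In the first row, the upper bound has an extra factor $\log(d/\varepsilon)$ and is attained by the threshold of Li and Tseng.*

At constant accuracy on i.i.d. data, the three classes therefore need about $d^3$, $d^{3/2}$ and $d\log d$ observations.

The second row is our main result. The third row serves as the benchmark and is essentially known: matrix concentration gives this rate up to an iterated logarithm (Howard et al., 2021), and its lower bound is a standard testing argument.

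The closest earlier work concerns PAC-Bayesian bounds for random matrices, which also rest on mixtures (Oliveira, 2016; Zhivotovskiy, 2024). The bound of Aden-Ali (2025) for matrix series, which refines Bandeira et al. (2024), has $d^{1/4}$ in the worst case where the noncommutative Khintchine inequality has $\sqrt{\log d}$. Our pathwise upper bound is an analogue of that calculation. Our pathwise lower bound shows that, in the present setting, no prior avoids this loss. We know of no earlier lower bound of this kind, or of an earlier counterpart to the exponent $4/3$. In other settings, Ryabko (2016) constructs classes on which every Bayesian predictor has large regret, and Arnold, Masini and Ziegel (2026) find in simulations that plug-in bets can outperform mixtures.

Our lower bounds use $d$ random directions, each observed about $k$ times, one of which is slightly too rare. The deficient direction offers a log-wealth gain of order at most $\tau=k\varepsilon^2$. To collect it, a bet must vary across directions with variance $\sigma^2\gtrsim1/(k\tau)$. Such a bet wrongly predicts that the other counts are overdispersed. This costs about $d/\tau$ when those counts are exactly equal, and about $d/\tau^2$ when they are Poisson. Balancing gain and cost gives $\tau\approx d^{1/2}$ and $\tau\approx d^{1/3}$. The term $d^2/\varepsilon$ comes from the constraint $X\ge0$.

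**Notation.** We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The assumptions of Theorem 1.2 are in force throughout, with $d_0$ chosen last.

## 2 Preliminaries on Bets and Random Unit Vectors

If $H$ is Hermitian and $\|H\|\le1/8$, then $X_H=(1-\langle H,\mu\rangle)I+H$ is a bet, and
$$\langle X_H,\xi\rangle=1+\langle H,\xi-\mu\rangle\in[3/4,5/4].$$
We often use $\log(1+y)\ge y-y^2$ for $y\ge-1/2$.

Given a candidate $\mu$ and a law $P$ on $\mathcal D_d$ with mean $\Sigma$, put
$$\Delta=\Sigma-\mu,\qquad\delta=\|\Delta\|,\qquad\beta=\delta+\|\mu\|.$$
Let $\psi$ be a unit eigenvector of $\Delta$ with eigenvalue $\varsigma\delta$, where $\varsigma\in\{\pm1\}$. In pathwise arguments, $P$ is the empirical law of the data. If $\delta\ge\varepsilon\|\mu\|$, then
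$$\delta\ge\varepsilon/d,\qquad\max\{1/d,\|\mu\|,\|\Sigma\|\}\le\beta\le2\delta/\varepsilon.\tag{3}$$

**Lemma 2.1.** *If the pathwise sample complexity at accuracy $\varepsilon/2$ is $n$, then the i.i.d. sample complexity at accuracy $\varepsilon$ is at most $\max\{n,\lceil24d/\varepsilon^2\rceil\}$.*

*Proof.* The variance of $\psi^*\hat\mu_t\psi$ is at most $\beta/t$. By Chebyshev's inequality and (3), $\|\hat\mu_t-\mu\|<\delta/2$ has probability at most $4\beta/(t\delta^2)\le8d/(t\varepsilon^2)$. ∎

The next lemma is standard. Appendix A gives a proof.

**Lemma 2.2.** *Let $u$ be uniform on the unit sphere of $\mathbb R^d$ or $\mathbb C^d$, and let $M$ be a traceless self-adjoint matrix over the same field. Put $Y=u^*Mu$ and $\sigma=\|M\|_2/d$.*

*(a) $\mathsf P(Y^2\ge\sigma^2/4)\ge c$ and $\mathsf P(Y\ge0)\ge c$.*

*(b) If $\lambda_{\max}(M)\le d/4$, then $\mathsf Ee^Y\le e^{2\sigma^2}$.*

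**Theorem 2.3** (Vershynin, 2018, Theorem 4.6.1). *If $t\ge d$ and $v_1,\ldots,v_t$ are independent and uniform on the unit sphere of $\mathbb R^d$, then with probability at least $1-2e^{-d}$,*
$$\Big\|\sum_{s\le t}(v_sv_s^{\mathsf T}-I/d)\Big\|\le C\sqrt{t/d}.$$

## 3 Lower Bounds for Exponential Weights with an Arbitrary Prior

Fix $\mu=I/d$ and any prior $\pi$. The bets are now the matrices $X\ge0$ of trace $d$. Our observations will be real, so we may replace each bet by its real part.

Let $v_1,\ldots,v_d$ be independent uniform unit vectors in $\mathbb R^d$, and put $\Pi_j=v_jv_j^{\mathsf T}$. By Theorem 2.3, there is an absolute integer $m\ge2$ such that $\mathcal E=\{\sum_{j=1}^d\Pi_j\le mI\}$ has probability at least $0.99$. On $\mathcal E$, define
$$\Pi_0=\frac{mI-\sum_{j=1}^d\Pi_j}{(m-1)d}\in\mathcal D_d,\qquad w_0=(m-1)d,\qquad w_1=\cdots=w_d=1.$$
For a fixed bet $X$, put $x_j=\langle X,\Pi_j\rangle$, $Y_j=x_j-1$ and $\sigma=\|X-I\|_2/d$. Since $\sum_{j=0}^dw_j\Pi_j=mI$,
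$$\sum_{j=0}^dw_jY_j=0.\tag{4}$$
Without conditioning on $\mathcal E$, the variables $x_1,\ldots,x_d$ are i.i.d. with mean one. For $k\ge1$ and $x\ge0$, let
$$g_k(x)=(xe^{1-x})^k\in[0,1].$$

**Lemma 3.1.** *There is an absolute constant $c_0>0$ such that, for every bet:*

*(a) $\mathsf Eg_k(x_1)\le1-c_0\min\{k\sigma^2,1\}$.*

*(b) If $h\ge0$ and either $h\le d/4$ or $h\sigma\le1/4$, then $\mathsf Ee^{-hY_1}\le e^{2h^2\sigma^2}$.*

*Proof.* The inequality $y-\log(1+y)\ge\frac14\min\{y^2,1\}$ gives $1-g_k(1+y)\ge\frac15\min\{ky^2,1\}$. Lemma 2.2(a) then proves (a). For (b), apply Lemma 2.2(b) to $h(I-X)$. Since $X\ge0$, its largest eigenvalue is at most $h\min\{1,d\sigma\}$. ∎

**Theorem 3.2.** *For every prior, the pathwise sample complexity is at least $c(d^2/\varepsilon+d^{3/2}/\varepsilon^2)$.*

*Proof.* For a small absolute constant $c_1$, let
$$k=\big\lfloor c_1\max\{d/\varepsilon,\sqrt d/\varepsilon^2\}\big\rfloor,\qquad h=\lceil2m\varepsilon k\rceil\le3m\varepsilon k,\qquad\tau=h^2/k.$$
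A *block* consists of $\Pi_1,\ldots,\Pi_d$ followed by $w_0$ copies of $\Pi_0$. On $\mathcal E$, the data are $k$ blocks followed by $h(d-1)$ copies of $(I-\Pi_1)/(d-1)$. The total length is $t=kmd+h(d-1)$, and $t(\hat\mu_t-\mu)=h(I/d-\Pi_1)$. Hence
$$\|\hat\mu_t-\mu\|/\|\mu\|=h(d-1)/t\ge\varepsilon.$$
It suffices to find a realization on which $\mu$ is not excluded by time $t$.

*The final wealth.* By (4) and $x_0\le e^{Y_0}$, one block multiplies the wealth of $X$ by at most $\prod_{j=1}^dg_1(x_j)\le1$. The last segment multiplies it by $(1-Y_1/(d-1))^{h(d-1)}\le e^{-hY_1}$. Writing $W_t^X$ for the final wealth of $X$, independence and Lemma 3.1(a) give
$$\mathsf E[W_t^X;\mathcal E]\le\exp\big(G-c_0(d-1)\min\{k\sigma^2,1\}\big),\qquad G=\log\mathsf E\big[e^{-hY_1}g_k(x_1)\big].\tag{5}$$
We always have $G\le\tau/2$, because $g_k(1+y)\le e^{-ky^2/2}$ for $y\le0$. We also have $G\le2h^2\sigma^2$ whenever Lemma 3.1(b) applies.

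- Suppose $k\le c_1d/\varepsilon$. Then $h\le d/4$ and $2\tau\le c_0(d-1)$. Thus $G\le2\tau\min\{k\sigma^2,1\}$, and (5) is at most $1$.
- Otherwise $k\le c_1\sqrt d/\varepsilon^2$, so $\tau\le9m^2c_1\sqrt d$. If $h\sigma\le1/4$, then $G\le1/8$. If $h\sigma>1/4$, then $k\sigma^2>1/(16\tau)$, and the subtracted term in (5) is at least $\tau/2$.

In all cases (5) is at most $e^{1/8}$. Integrating over $\pi$ and applying Markov's inequality gives $\mathsf P(\mathcal E,\ W_t\ge1/\alpha)\le e^{1/8}\alpha$.

*Earlier times.* Let $Z_j=\int x_1\cdots x_j\,d\pi$ for $0\le j\le d$. This is a nonnegative martingale with $Z_0=1$, so $\mathsf P(\max_jZ_j\ge1/\alpha)\le\alpha$. The mixture wealth is at most $1$ at the end of any block, and at most $Z_j$ after the first $j$ observations of any block. During a run of identical observations, it is convex in the number of copies seen, so it is largest at an endpoint. Therefore
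$$\max_{s\le t}W_s\le\max\{W_t,Z_0,\ldots,Z_d\}.$$
Since $\mathsf P(\mathcal E^c)+(1+e^{1/8})\alpha<1$, the required realization exists. ∎

Exactly balanced counts are very unlikely under i.i.d. sampling. We replace them by a likely event that does not depend on the bet and certifies that the counts are not overdispersed.

**Theorem 3.3.** *For every prior, the i.i.d. sample complexity is at least*
$$c\min\{d^{3/2}/\varepsilon^2,\ d^2/\varepsilon+d^{4/3}/\varepsilon^2\}.$$

*Proof.* Put $\eta=2m\varepsilon$, which we may assume is at most $1/20$. For a small absolute constant $c_1$, let $R$ be the largest power of two not exceeding
$$c_1\max\big\{d^{1/3}/\eta^2,\ \min\{\sqrt d/\eta^2,\ d/\eta\}\big\}.$$
Put $\tau=\eta^2R$. Then $dR$ has the claimed order, $1\le\tau\le c_1\sqrt d$, and
$$\tau\le c_1d^{1/3}\quad\text{or}\quad\eta R\le d/4.\tag{6}$$

*Step 1: the observations.* Let $N_0,\ldots,N_d$ be independent Poisson processes, independent of the vectors $v_j$. Give $N_1$ rate $1-\eta$ and every other $N_j$ rate $w_j$. At each arrival of $N_j$, observe $\Pi_j$. Given vectors in $\mathcal E$, the observations are i.i.d., and their mean satisfies
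$$\Sigma=\frac{mI-\eta\Pi_1}{md-\eta},\qquad\frac{\|\Sigma-\mu\|}{\|\mu\|}=\frac{\eta(d-1)}{md-\eta}\ge\varepsilon.$$

Use the filtration generated by all the vectors and by the arrivals so far. By (4), the wealth of $X$ at Poisson time $r$ is
$$W^X(r)=\prod_{j=0}^dM_j(r),\qquad M_j(r)=x_j^{N_j(r)}e^{-w_jrY_j}.$$
Given vectors in $\mathcal E$, the processes $M_j$ for $j\ne1$ and the process $e^{\eta rY_1}M_1(r)$ are independent martingales of mean one. So $\widetilde W^X(r)=e^{\eta rY_1}W^X(r)$ is a martingale of mean one. Let $\theta$ be the first Poisson time at which $\int W^X\,d\pi\ge1/\alpha$.

Let $\mathsf P_0$ be the law under which $N_1$ has rate $1$. Under $\mathsf P_0$, each $W^X$ is a martingale. The likelihood ratio of $\mathsf P$ to $\mathsf P_0$ up to time $r$ is
$$L(r)=(1-\eta)^{N_1(r)}e^{\eta r},\qquad\text{with}\qquad\mathsf E_0L(r)^2=\mathsf EL(r)=e^{\eta^2r}.$$
Let $r_0\ge2$ be the power of two with $1/200<\eta^2r_0\le1/100$. Up to time $r_0$, the total variation distance between the two laws is at most $\frac12(e^{1/100}-1)^{1/2}<0.06$. Hence
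$$\mathsf P(\mathcal E,\ \theta\le r_0)\le\alpha+0.06.\tag{7}$$

*Step 2: a likely event.* Call the powers of two in $[r_0,R]$ *checkpoints*. For a checkpoint $r=2k$, define
$$\phi_r(N)=\frac{\binom Nk2^{-N}}{e^{-k}k^k/k!}.$$
The numerator is at most $\binom{2k}k4^{-k}\le(\pi k)^{-1/2}$ (here $\pi=3.14\ldots$), and the denominator is at least $1/(e\sqrt k)$. So $0\le\phi_r\le2$. Poisson thinning shows that
$$\mathsf E\phi_r(N)=g_k(x)\qquad\text{if }N\sim\operatorname{Poisson}(rx).\tag{8}$$
Define
$$G_r=\Big\{\frac1{d-1}\sum_{j=2}^d\phi_r(N_j(r))\ge1-a_r\Big\},\qquad a_r=\frac{c_0}{400\eta^2r}.$$
By (8) with $x=1$ and Chebyshev's inequality,
$$\sum_r\mathsf P(G_r^c)\le\sum_r\frac1{(d-1)a_r^2}\le\frac{C\tau^2}d\le0.01.$$
Also, $L(r)e^{-\eta^2r}$ is a $\mathsf P$-martingale, so $\sup_{r\le R}L(r)\le100e^\tau$ with probability at least $0.99$. Let $\mathcal G$ be the intersection of this event with all the $G_r$. Then $\mathsf P(\mathcal G^c)\le0.02$.

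*Step 3: a bound for each bet.* We claim that every bet satisfies
$$\mathsf E\big[W^X(\theta);\ \mathcal E\cap\mathcal G,\ r_0<\theta\le R\big]\le2.3.\tag{9}$$
Let $r$ be the largest checkpoint with $\eta r\sigma\le1/4$, or $r=r_0$ if there is none.

The event $r_0<\theta\le r$ is empty unless $\eta r\sigma\le1/4$. On this event, $W^X(\theta)\le(1+e^{-\eta rY_1})\widetilde W^X(\theta)$. By optional stopping and Lemma 3.1(b), it contributes at most $1+e^{1/8}<2.2$ to (9).

Let $J$ be the contribution of $r<\theta\le R$. We may assume $r<R$, in which case $\eta r\sigma>1/8$. Put $q=\sigma/\eta$ and $b=c_0\min\{r\sigma^2/2,1\}$. The number $r\sigma^2/2$ exceeds both $1/(128\eta^2r)$ and $q/16$. Since $1/200<\eta^2r\le\tau$,
$$b\ge2a_r\ge c/\tau,\qquad b\ge c\min\{q,1\}.\tag{10}$$

Tilt the joint law of $(v_j,N_j(r))_{j=2}^d$ by the density $\prod_{j=2}^dM_j(r)$. The pairs remain independent, $v_j$ remains uniform, and $N_j(r)$ becomes conditionally $\operatorname{Poisson}(rx_j)$. By (8) and Lemma 3.1(a), $\phi_r(N_j(r))$ then has mean at most $1-b$. Hoeffding's inequality gives
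$$\mathsf E\Big[\prod_{j=2}^dM_j(r);\ G_r\Big]\le e^{-(d-1)b^2/8}.\tag{11}$$

We bound $J$ in two ways. First, change measure at time $\theta$, use $L(\theta)\le100e^\tau$, and apply optional stopping under $\mathsf P_0$ between $r$ and $\theta$. This gives
$$J\le100e^\tau\,\mathsf E_0[W^X(r);\ \mathcal E\cap G_r]\le100e^{\tau-(d-1)b^2/8}.\tag{12}$$
In the last step we integrated out $N_0$ and $N_1$ given the vectors, dropped $\mathcal E$, and used (11).

Second, if $\eta R\le d/4$, optional stopping under $\mathsf P$ gives
$$J\le\mathsf E\big[(1+e^{-\eta RY_1})\widetilde W^X(r);\ \mathcal E\cap G_r\big]\le2e^{2\tau^2q^2-(d-1)b^2/8}.\tag{13}$$
Here we also used Lemma 3.1(b) and the independence of $v_1$ from the variables in (11).

It remains to check that $J\le0.1$ when $c_1$ is small. By (6), there are three cases.

- If $\tau\le c_1d^{1/3}$, then (10) gives $(d-1)b^2/8\ge cd/\tau^2\ge\tau+10$. Use (12).
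- If $q\ge1$, then $(d-1)b^2/8\ge cd\ge\tau+10$. Use (12).
- If $\eta R\le d/4$ and $q<1$, then $(d-1)b^2/8\ge cd(q^2+\tau^{-2})\ge2\tau^2q^2+10$, because $\tau\le c_1\sqrt d$. Use (13).

This proves (9).

*Step 4: conclusion.* Integrate (9) over $\pi$, and recall that the mixture wealth at $\theta$ is at least $1/\alpha$. Together with (7), this gives
$$\mathsf P(\mathcal E,\ \theta\le R)\le\alpha+0.06+0.02+2.3\alpha\le0.41.$$
The number of arrivals by time $R$ is Poisson with mean at least $3dR/2$, so it is at least $dR$ with probability at least $0.99$. Hence, for some vectors in $\mathcal E$, the probability of exclusion within $dR$ observations is at most $0.42/0.99<2/3$. ∎

**Remark 3.4.** Theorem 3.3 already holds for covariance estimation with real unit vectors. Replace the label $0$ by the rank-one eigenprojections of $w_0\Pi_0$, with the eigenvalues as rates. Then $M_0$ becomes a product of martingales of mean one, and nothing else changes.

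**Remark 3.5.** Nonlinear factors are no more powerful than bets. Suppose $f\ge0$ satisfies $\mathsf Ef(\xi)\le1$ under every law on $\mathcal D_d$ with mean $\mu$. A supporting hyperplane at $\mu$ of the concave envelope of $f$ gives a bet $X$ with $f\le\langle X,\cdot\rangle$. See Clerico (2024) for general results of this type.

## 4 Priors Attaining the Lower Bounds

We describe a prior by a law $\pi$ on Hermitian matrices $H$. The corresponding bet is $X_H$ if $\|H\|\le1/8$, and $I$ otherwise. Two families suffice.

- The *rank-one prior* is the law of $\pm\lambda uu^*$, with a uniform sign and a uniform unit vector $u\in\mathbb C^d$.
- The *Gaussian prior* is the law of $\lambda G$, where $G$ is standard Gaussian in the real Euclidean space of Hermitian matrices.

Throughout this section, $\delta\ge\varepsilon\|\mu\|$. The following lemma is proved in Appendix B.

**Lemma 4.1.** *Let $d^{1/3}\le\kappa\le d^{1/2}$. With probability at least $e^{-C\kappa}$, a uniform unit vector $u\in\mathbb C^d$ satisfies all of the following:*

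*(i) $\varsigma\,u^*\Delta u\ge\kappa\delta/(2d)$;*

*(ii) $\mathsf E_P(u^*\xi u)^2+(u^*\mu u)^2\le C\beta/d$;*

*(iii) $\|\mathsf E_P[(u^*\xi u)\xi]\|+(u^*\Sigma u)\|\Sigma\|\le C\kappa\beta/d$.*

**Theorem 4.2.** *A rank-one prior has pathwise sample complexity $O(d^2/\varepsilon+d^{3/2}/\varepsilon^2)$.*

*Proof.* Take $\lambda=\min\{1/8,c_1\varepsilon\sqrt d\}$ with $c_1$ small. Apply Lemma 4.1 to the empirical law with $\kappa=\sqrt d$. By (i), (ii) and (3), each resulting $H=\varsigma\lambda uu^*$ has log-wealth at least
$$t\Big(\frac{\lambda\delta}{2\sqrt d}-\frac{C\lambda^2\beta}d\Big)\ge\frac{t\lambda\delta}{4\sqrt d}\ge\frac{t\lambda\varepsilon}{4d^{3/2}}.$$
These matrices have prior mass at least $\frac12e^{-C\sqrt d}$. So $W_t(\mu)\ge1/\alpha$ once $t$ exceeds a constant multiple of $d^2/(\lambda\varepsilon)$. ∎

On i.i.d. data, this argument is wasteful. It charges each bet for its variance, but the mixture recovers most of that charge from bets that happen to fit the noise. The next lemma captures the cancellation. Its proof is a discrete-time form of the quadratic replica coupling of Guerra and Toninelli (2002).

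Define the covariance operator
$$\Gamma(H)=\mathsf E_P[\langle H,\xi-\Sigma\rangle(\xi-\Sigma)].$$
Its values are traceless. It is positive semidefinite, and its trace is $\mathsf E_P\|\xi-\Sigma\|_2^2\le1$. Its eigenvalues are at most $\beta$, since
$$\langle H,\Gamma H\rangle\le\mathsf E_P\langle H,\xi\rangle^2\le\langle H^2,\Sigma\rangle\le\beta\|H\|_2^2.$$

**Lemma 4.3.** *Let $n\ge1$ and $\gamma,B\ge0$. Suppose that $\pi(A)>0$ and that every $H\in A$ satisfies*
$$\|H\|\le\tfrac18,\qquad\langle H,\Delta\rangle\ge\gamma,\qquad\int e^{\pm3n\langle H',\Gamma H\rangle}\,d\pi(H')\le e^B.$$
*Then, for i.i.d. observations from $P$, with probability at least $9/10$,*
$$\log W_n(\mu)\ge n\gamma/2-10B+11\log\pi(A)-8.$$

*Proof.* Let $\nu=\pi(\cdot\mid A)$. For $H,H'\in A$, put
$$f_H(\xi)=\frac{1+\langle H,\xi-\mu\rangle}{1+\langle H,\Delta\rangle},\qquad Q(H,H')=\mathsf E_P[f_Hf_{H'}]-1.$$
Then $f_H\ge1/2$, $\mathsf E_Pf_H=1$ and $|Q|\le|\langle H',\Gamma H\rangle|$. Consequently,
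$$\log\iint e^{3n|Q|}\,d\nu\,d\nu\le\Lambda:=B+\log(2/\pi(A)).$$

Let $Z_s=\int\prod_{i\le s}f_H(\xi_i)\,d\nu$ and $\ell_s=-\mathsf E\log Z_s$. Let $\nu_s$ have density $\prod_{i\le s}f_H(\xi_i)/Z_s$ with respect to $\nu$. Given the first $s$ observations, $Z_{s+1}/Z_s$ is at least $1/2$, has mean one, and has variance $\iint Q\,d\nu_s\,d\nu_s$. Hence
$$\ell_{s+1}-\ell_s\le\mathsf E\iint Q\,d\nu_s\,d\nu_s.$$
For $s\le n$, two applications of Jensen's inequality give
$$\begin{aligned}
2n\,\mathsf E\iint Q\,d\nu_s\,d\nu_s&\le\mathsf E\log\iint e^{2nQ}\prod_{i\le s}f_H(\xi_i)f_{H'}(\xi_i)\,d\nu\,d\nu+2\ell_s\\
&\le\log\iint e^{2nQ}(1+Q)^s\,d\nu\,d\nu+2\ell_s\ \le\ \Lambda+2\ell_s.
\end{aligned}$$
Thus $\ell_{s+1}+\Lambda/2\le(1+1/n)(\ell_s+\Lambda/2)$. Since $\ell_0=0$, we get $\ell_n\le\Lambda$.

The nonnegative variable $Z_n-1-\log Z_n$ has mean $\ell_n$. By Markov's inequality, $\log Z_n\ge-10\Lambda-1$ with probability at least $9/10$. Finally, $W_n(\mu)\ge\pi(A)(1+\gamma)^nZ_n$, and $\log(1+\gamma)\ge\gamma/2$ because $\gamma\le1/4$. ∎

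**Theorem 4.4.** *A rank-one prior has i.i.d. sample complexity $O(d^2/\varepsilon+d^{4/3}/\varepsilon^2)$. A Gaussian prior has i.i.d. sample complexity $O(d^{3/2}/\varepsilon^2)$.*

*Proof.* Let $K\ge1$ be a large constant depending only on $\alpha$, and let $c_1$ be a small absolute constant. The time $n$ chosen below depends on $P$. This is permitted, since exclusion at any earlier time counts.

*Rank-one prior.* Take
$$\kappa=d^{1/3},\qquad\lambda=\min\{1/8,\ c_1\varepsilon d^{2/3}/K\},\qquad n=\lceil Kd/(\lambda\delta)\rceil.$$
By (3), $n\lambda^2\beta\le4c_1d^{5/3}$. Let $A$ consist of the matrices $\varsigma\lambda uu^*$ with $u$ as in Lemma 4.1. Then $\pi(A)\ge\frac12e^{-C\kappa}$, and we may take $\gamma=\lambda\kappa\delta/(2d)$.

For such $u$, put
$$M=\Gamma(uu^*)=\mathsf E_P[(u^*\xi u)\xi]-(u^*\Sigma u)\Sigma.$$
Part (iii) gives $\|M\|\le C\kappa\beta/d$. Part (ii) gives $\|M\|_2^2\le\beta\langle uu^*,\Gamma(uu^*)\rangle\le C\beta^2/d$. Therefore
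$$\|3n\lambda^2M\|\le Cc_1d\le d/4,\qquad2\|3n\lambda^2M\|_2^2/d^2\le Cc_1^2d^{1/3}\le\kappa.$$
By Lemma 2.2(b), we may take $B=\kappa$. Lemma 4.3 then gives $\log W_n(\mu)\ge(K/4-C)\kappa\ge\log(1/\alpha)$ with probability at least $9/10$. By (3), $n\le2Kd^2/(\lambda\varepsilon)$, which is the claimed bound.

*Gaussian prior.* Take $\lambda=c_1\varepsilon/(K\sqrt d)$ and $n=\lceil K/(\lambda\delta)\rceil$. We have $\mathsf P(\langle G,\Delta\rangle\ge\delta)>0.15$, $\mathsf E\|\Gamma G\|_2^2=\operatorname{tr}(\Gamma^2)\le\beta$, and the standard bound $\mathsf E\|G\|\le C\sqrt d$. So
$$A=\big\{\lambda G:\ \langle G,\Delta\rangle\ge\delta,\ \|G\|\le C\sqrt d,\ \|\Gamma G\|_2^2\le C\beta\big\}$$
has prior mass at least $1/10$. Lemma 4.3 applies with $\gamma=\lambda\delta$ and
$$B=Cn^2\lambda^4\beta\le CK^2\lambda^2d/\varepsilon^2\le1.$$
It gives $\log W_n(\mu)\ge K/2-C\ge\log(1/\alpha)$ with probability at least $9/10$. By (3), $n=O(d^{3/2}/\varepsilon^2)$. ∎

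Choosing the better of the two priors completes the second row of Table 1.

## 5 Regret-Based Thresholds and an Optimal Algorithm

For each remaining row we prove a pathwise upper bound and an i.i.d. lower bound. Lemma 2.1 supplies the other two bounds, which completes the proof of Theorem 1.2.

The following algorithm is a form of matrix multiplicative weights. Its analysis is the Golden–Thompson argument of Ahlswede and Winter (2002) and Tsuda, Rätsch and Warmuth (2005).

**Proposition 5.1.** *An OLQS algorithm has pathwise sample complexity at most $\lceil32d\log(2d/\alpha)/\varepsilon^2\rceil$. Every confidence sequence has i.i.d. sample complexity at least $cd\log d/\varepsilon^2$.*

*Proof.* For $\lambda=\pm\varepsilon/16$, put
$$F_t=\sum_{s\le t}\log\big(I+\lambda(\xi_s-\mu)\big),\qquad\omega_t=e^{F_{t-1}}/\operatorname{tr}e^{F_{t-1}},$$
and bet $X_{\lambda\omega_t}$. The Golden–Thompson inequality gives
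$$\operatorname{tr}e^{F_t}\le(1+\lambda\langle\omega_t,\xi_t-\mu\rangle)\operatorname{tr}e^{F_{t-1}},$$
so the wealth is at least $\operatorname{tr}e^{F_t}/d$. Since $(\xi_s-\mu)^2\le2\xi_s+2\mu$, the choice with sign $\varsigma$ satisfies
$$\psi^*F_t\psi\ge t(|\lambda|\delta-4\lambda^2\beta)\ge t\varepsilon^2/(32d).\tag{14}$$
Playing the wealth-weighted average of the two bets yields the average of the two wealths. This proves the upper bound.

For the lower bound, let $P_0$ be uniform on the $d$ coordinate projections. For $i\le\lfloor d/2\rfloor$, obtain $P_i$ by moving mass $\varepsilon/d$ from coordinate $2i$ to coordinate $2i-1$. Their $n$-sample likelihood ratios satisfy $\mathsf E_0L_iL_j=1$ for $i\ne j$, and $\mathsf E_0L_i^2=(1+2\varepsilon^2/d)^n$. If $n\le d\log d/(4\varepsilon^2)$, the average of the $P_i^{\otimes n}$ has $\chi^2$-divergence $O(d^{-1/2})$ from $P_0^{\otimes n}$. So under some $P_i$, the candidate $I/d$ is excluded with probability at most $\alpha+O(d^{-1/4})$. ∎

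When $\mu$ and the data are diagonal, this algorithm has the same wealth as Exponential Weights with the uniform prior on the $2d$ matrices $H=\pm(\varepsilon/16)e_je_j^*$. The gap between the last two rows of Table 1 therefore disappears in the classical case.

**Theorem 5.2.** *With the threshold of Li and Tseng, construction (2) has pathwise sample complexity $O(d^3\log(d/\varepsilon)/\varepsilon^2)$. With any deterministic thresholds that give $1-\alpha$ coverage on i.i.d. data, its i.i.d. sample complexity is at least $cd^3/\varepsilon^2$.*

The proof is in Appendix C. Uniformly random unit vectors force the threshold to be large, while a two-point law accumulates evidence slowly.

**Remark 5.3.** For Hermitian observations constrained only by $\|\xi\|\le1$, the gap between mixtures and general algorithms is exponential. The nonnegative affine factors for the candidate $0$ are $1+\langle H,\xi\rangle$ with $\operatorname{tr}|H|\le1$. Let every observation equal $\varepsilon uu^*$, for one uniform unit vector $u\in\mathbb C^d$. For $t\le d/(2\varepsilon)$, Jensen's inequality and $\mathsf E|u_1|^{2p}\le p!/d^p$ give
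$$\mathsf E(1+\varepsilon u^*Hu)^t\le\mathsf Ee^{t\varepsilon|u_1|^2}\le2.$$
The wealth is convex in $t$, so for every prior there is a $u$ on which it stays at most $2$ until time $d/(2\varepsilon)$. The algorithm above, now with $\xi_s^2\le I$, excludes $0$ after $O(\log d/\varepsilon^2)$ observations whenever $\|\hat\mu_t\|\ge\varepsilon$.

## 6 Concluding Remarks

The reduction of Li and Tseng from matrix confidence sequences to OLQS can attain the optimal operator-norm rate. The losses come from the two later choices. Using Exponential Weights costs a polynomial factor in $d$ for every prior. Replacing its wealth by a deterministic regret bound costs another, and a sharper bound can recover at most a logarithm.

These results concern operator-norm accuracy in large dimension. They do not conflict with the favourable Hilbert–Schmidt volumes that Li and Tseng observe for $d=8$, and they do not determine the optimal volume. We also leave open mixtures of bets that follow a predetermined time-varying schedule, and thresholds that depend on the data.

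## AI Disclosure

This paper and its proofs were written by an AI system.

## References

- I. Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580, 2025.
- R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 48, 2002.
- S. Arnold, P. Masini and J. Ziegel. Multivariate betting: Leveraging the covariance for sequential mean testing. arXiv:2612.14533, 2026.
- A. S. Bandeira, S. Gopi, H. Jiang, K. Lucca and T. Rothvoss. A geometric perspective on the injective norm of sums of random tensors. arXiv:2411.10633, 2024.
- E. Clerico. Optimal e-value testing for properly constrained hypotheses. arXiv preprint, 2024.
- F. Guerra and F. L. Toninelli. Quadratic replica coupling in the Sherrington–Kirkpatrick mean field spin glass model. *J. Math. Phys.*, 43, 2002.
- S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 49, 2021.
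- Y.-H. Li and W.-F. Tseng. Regret lower bound for online learning of quantum states with logarithmic loss, with applications to quantum state tomography and confidence sequences for matrix means. arXiv:2610.21273, 2026.
- R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 166, 2016.
- F. Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inf. Theory*, 70, 2024.
- D. Ryabko. Things Bayes can't do. arXiv:1610.08239, 2016.
- J. J. Ryu and G. W. Wornell. Gambling-based confidence sequences for bounded random vectors. *ICML*, 2024.
- S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, Section 10.30.21, 2026.
- K. Tsuda, G. Rätsch and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *J. Mach. Learn. Res.*, 6, 2005.
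- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electron. J. Probab.*, 29, 2024.

## A Proof of Lemma 2.2

We may assume $M\ne0$. In the real case, write $u=g/\|g\|$ with $g$ standard Gaussian. Then $\|g\|$ is independent of $u$, and $Y=\mathsf E[g^{\mathsf T}Mg/d\mid u]$. Gaussian moments and Jensen's inequality give
$$\mathsf EY=0,\qquad\mathsf EY^2=\frac{2\|M\|_2^2}{d(d+2)}\ge\sigma^2,\qquad\mathsf EY^4\le60\sigma^4.$$
Let $m_i$ be the eigenvalues of $M$. For all $x\le1/4$ we have $-\frac12\log(1-2x)\le x+2x^2$. Under the hypothesis of (b), therefore,
$$\mathsf Ee^Y\le\prod_i(1-2m_i/d)^{-1/2}\le e^{2\sigma^2}.$$

Identifying $\mathbb C^d$ with $\mathbb R^{2d}$ doubles the multiplicity of each eigenvalue and replaces $\sigma^2$ by $\sigma^2/2$. So over both fields (b) holds, $\mathsf EY^2\ge\sigma^2/2$, and $\mathsf EY^4\le60\sigma^4$.

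The first claim in (a) follows from the Paley–Zygmund inequality. For the second, Hölder's inequality gives $\mathsf E|Y|\ge c\sigma$, while
$$\tfrac12\mathsf E|Y|=\mathsf E[Y;Y\ge0]\le C\sigma\,\mathsf P(Y\ge0)^{1/2}.\qquad∎$$

## B Proof of Lemma 4.1

Up to a phase, $u=\sqrt a\,\psi+\sqrt{1-a}\,z$. Here $z$ is uniform on the unit sphere of $\psi^\perp$ and independent of $a$, and $\mathsf P(a\ge x)=(1-x)^{d-1}$. With $p=(1-\kappa/d)^{d-1}\in[e^{-2\kappa},1/2]$,
$$\mathsf P(\kappa/d\le a\le2\kappa/d)\ge p-p^2\ge\tfrac12e^{-2\kappa}.$$
Fix such an $a$. It suffices to prove that (i)–(iii) hold together with probability at least $c$ over $z$.

(i) The compression of $\varsigma\Delta$ to $\psi^\perp$ has trace $-\delta$. Apply Lemma 2.2(a) to its traceless part. With probability at least an absolute constant $c_2$,
$$\varsigma\,u^*\Delta u=a\delta+(1-a)\varsigma\,z^*\Delta z\ge a\delta-\frac\delta{d-1}\ge\frac{\kappa\delta}{2d}.$$

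For the other two parts, note that every $\xi\in\mathcal D_d$ satisfies
$$u^*\xi u\le2a\,\psi^*\xi\psi+2z^*\xi z,\qquad\mathsf E_z(z^*\xi z)^j\le\frac{j!}{(d-1)^j}.$$
The moment bound follows by convexity from the rank-one case.

(ii) Since $\mathsf E_P(\psi^*\xi\psi)^2\le\psi^*\Sigma\psi\le\beta$,
$$\mathsf E_z\mathsf E_P(u^*\xi u)^2\le8a^2\beta+C/d^2\le C\beta/d.$$
The last step uses $\kappa^2\le d$ and $\beta\ge1/d$. The same calculation applies with $P$ replaced by the point mass at $\mu$.

(iii) For $y\ge0$ we have $y\le\kappa/d+(d/\kappa)^2y^3$. Hence $u^*\xi u\le6\kappa/d+2(d/\kappa)^2(z^*\xi z)^3$. Each of the two terms in (iii) is therefore at most
$$6\kappa\beta/d+2(d/\kappa)^2\,\mathsf E_P(z^*\xi z)^3.$$
The second summand has expectation at most $C/(d\kappa^2)\le C\kappa\beta/d$, because $\kappa^3\ge d$.

By Markov's inequality, (ii) and (iii) each fail with probability at most $c_2/4$ when their constants are large enough. ∎

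## C Proof of Theorem 5.2

*Upper bound.* Use the single bet given by $H=\varsigma(\varepsilon/16)\psi\psi^*$. As in (14), $\log W_t^\star(\mu)\ge t\varepsilon^2/(32d)$. The threshold is at most $d^2\log(t+1)+\log(1/\alpha)$. It is exceeded for all $t$ beyond a constant multiple of $d^3\log(d/\varepsilon)/\varepsilon^2$.

*Valid thresholds are large.* Let $\mu=I/d$ and $t\ge d$. Take $\xi_s=v_sv_s^{\mathsf T}$ with independent uniform real unit vectors, so that $\mu$ is the true mean. Put $D_s=\xi_s-\mu$ and $S=\sum_{s\le t}D_s$.

We have $\|D_s\|_2^2=1-1/d$. The variables $\langle D_s,D_{s'}\rangle$ for $s<s'$ are centred and uncorrelated, with variances at most $2/d^2$. Thus
$$\mathsf E\|S\|_2^2=t(1-1/d),\qquad\operatorname{Var}\|S\|_2^2\le\frac{4t^2}{d^2},\qquad\mathsf E\sum_s\langle S,D_s\rangle^2\le t\Big(1+\frac{2t}{d^2}\Big).$$
By Chebyshev's inequality, Markov's inequality and Theorem 2.3, with probability at least $1/2$,
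$$\|S\|_2^2\ge\frac t2,\qquad\sum_s\langle S,D_s\rangle^2\le4t\Big(1+\frac{2t}{d^2}\Big),\qquad\|S\|\le C\sqrt{t/d}.$$
On this event take $H=\lambda S$, where $\lambda=c_1\min\{\sqrt{d/t},d^2/t\}$ and $c_1$ is small. Then $\|H\|\le1/8$ and
$$\log W_t^\star(\mu)\ge\lambda t/2-4\lambda^2t(1+2t/d^2)\ge\lambda t/4.$$
Since $1/2>\alpha$, coverage forces
$$b_t\ge c_2\min\{\sqrt{dt},d^2\}\qquad\text{for all }t\ge d,\tag{15}$$
with $c_2=c_1/4$.

*A slowly detected alternative.* Let $\xi=e_1e_1^*$ with probability $p=(1+\varepsilon)/d$, and $\xi=(I-e_1e_1^*)/(d-1)$ otherwise. Then $\|\Sigma-\mu\|=\varepsilon\|\mu\|$. Replacing $p$ by $1/d$ gives a law with mean $\mu$.

The binary relative entropy satisfies $\operatorname{kl}(x,1/d)\le2d(x-1/d)^2$. By Pinsker's inequality, the two laws are within total variation distance $0.1$ up to time $t_0=\lfloor d/(100\varepsilon^2)\rfloor\ge d$. So exclusion by time $t_0$ has probability at most $\alpha+0.1$.

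Let $N_t$ count the observations equal to $e_1e_1^*$. Maximizing over bets gives
$$\log W_t^\star(\mu)=t\operatorname{kl}(N_t/t,1/d)\le\frac{4t\varepsilon^2}d+\frac{4d(N_t-tp)^2}t.$$
For $t_0<t\le c_3d^3/\varepsilon^2$ with $c_3$ small, (15) shows that the first term is at most $b_t/2$ and that $b_t\ge c_2d$. Exclusion at such a time therefore requires $(N_t-tp)^2\ge c_2t/8$.

By Kolmogorov's inequality, this happens within an interval $[s,2s]$ with probability $O(1/d)$. The range of times is covered by $O(\log d)$ such intervals. The total probability of exclusion is thus at most $\alpha+0.1+O(\log d/d)<2/3$. ∎
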